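# Capacity and Predictive Control of Queueing Networks with Hidden Markov Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-hop queueing networks whose links are governed by a finite, irreducible Markov chain that the controller cannot see. Arrivals are i.i.d. and bounded, and each link has one origin and at most one destination queue. The controller knows the model, may probe links without payload, and learns only which of its transmissions succeeded. The capacity region then depends on long-run values of a partially observed Markov decision process (POMDP). For general POMDPs, no algorithm can approximate such values.

We show that here a planning problem over $N$ slots determines the region up to an error of $d\sqrt{8n_s\tau/N}$, where $n_s$ is the number of hidden states, $\tau$ is a mixing time and $d$ bounds the number of simultaneously active links. No filter stability is assumed. A receding-horizon policy stabilizes every arrival rate with margin $\varepsilon>0$ once its horizon reaches $100d^2n_s\tau/\varepsilon^2$. A horizon of $(2n_sd/\varepsilon)^{O(n_s)}$ also suffices, however slowly the chain mixes. With a horizon that grows suitably with the backlog, the policy is throughput optimal. On a family of rapidly mixing networks, it needs a horizon of $\Omega(n_s/\varepsilon^2)$. Approximating the margin is PSPACE-complete when $\tau$ and the inverse accuracy are given in unary, and deciding whether the margin is positive is undecidable. Approximability extends to all finite communicating POMDPs with observed rewards.

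**Index Terms:** Predictive Network Control, Hidden Markov Chains, Capacity Region, Throughput Optimality

## I. Introduction and Related Research

A queueing network in discrete time can be read as a control system
$$q_{t+1}=q_t+B_tv_t+a_t ,$$
where the binary input $v_t$ selects links and the random matrix $B_t$ says which of them work. Its standard controller is the max-weight policy (MW) of Tassiulas and Ephremides [1]. MW looks one slot ahead and is *throughput optimal*: it stabilizes every load strictly inside the capacity region.

Schoeffauer and Wunder [2] let a discrete-time Markov chain (DTMC) drive $B_t$, so that the topology varies. They propose a receding-horizon policy called predictive network control (PNC). Their controller sees the state of the DTMC. As they note, MW is then also throughput optimal on conventional networks, so prediction cannot enlarge the set of stable loads there.

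A transmitter, however, often sees only acknowledgments. Each transmission is then also a measurement, and a myopic policy ignores its value for later decisions. In this setting even the capacity region is hard to determine. For independent two-state channels, Li and Neely [3] give inner and outer bounds. Jagannathan et al. [4] obtain the region for such channels as a limit of linear programs, together with nearly optimal frame policies. Recent work on unknown dynamics uses state-oblivious learning [5]. We are not aware of a computable description for a general hidden chain, which can correlate the links and need not be revealed by any measurement.

The obstacle lies in the theory of POMDPs. Their long-run average value cannot be approximated by any algorithm [6]. Finite-memory strategies are nearly optimal [7], [8], but in general there is no computable bound on the memory. Known positive results use conditions under which the conditional law of the state forgets its past, as in [9], [10]. This can fail even for an irreducible, aperiodic chain [11].

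Our **contribution** has three parts.

i) For every finite irreducible hidden DTMC, in the model of Section II, we approximate the capacity region with explicit error bounds (Theorem 1). The argument also covers finite communicating POMDPs with observed rewards (Theorem 9).

ii) In the same model, we prove that a feedback version of PNC stabilizes every load of positive margin if its horizon is long enough. It needs no terminal cost or terminal set (Theorem 2).

iii) We give rapidly mixing examples on which the horizon bound is tight up to a logarithm (Theorem 7). Approximating the margin is PSPACE-complete for unary mixing time and inverse accuracy, and deciding its positivity is undecidable (Theorem 8).

The main idea is to guess the hidden state, follow a plan designed for that guess, and start over as soon as the acknowledged throughput falls below a target line. Several ingredients have predecessors. Even-Dar et al. [12] use random actions as approximate resets in connected POMDPs. Their guarantees depend on the time an optimal policy needs to approach its average, and Lemma 4 bounds such a time. Feige et al. [13] guess and restart in order to compete with stateful policies against an adversary. Lemma 3 adapts Riesz's argument for the maximal ergodic theorem [14]. Linearly decreasing weights are known to help deterministic receding-horizon control [15], and Lemma 6 is a stochastic result of that kind.

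## II. System Model & Prerequisites

### A. System Model

We use the network of [2], with probes added and the DTMC hidden:
$$q_{t+1}=q_t+RM_tu_t+a_t,\qquad u_t\le v_t,\quad Cv_t\le c,\quad q_t+R^-u_t\ge0. \tag{1}$$

The queue vector is $q_t\in\mathbb N^{n_q}$. Each column $r^j$ of $R$ is a link. It has one entry $-1$, at most one entry $+1$, and zeros elsewhere. The matrix $R^-$ keeps only the negative entries.

The binary vector $v_t$ marks the activated links, and the binary vector $u_t$ marks those that carry a packet. The other activated links send probes, as in [3]. The entries of $C$ and $c$ are nonnegative integers, and $d\ge1$ is the largest number of links that can be active together.

The process $(s_t)$ is an irreducible, possibly periodic DTMC with $n_s$ states, transition matrix $P$ and stationary law $\pi$. Given this process, $M_t$ is diagonal with independent Bernoulli entries and mean $W^{s_t}$. Success probabilities $0$ and $1$ are allowed. The arrivals $a_t\in\mathbb N^{n_q}$ are i.i.d., bounded, have mean $\bar a$, and are independent of the chain and the links.

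The controller knows $P$, the matrices $W^s$ and the law $\sigma_0$ of $s_0$. About the links it learns only the acknowledgments $o_t=M_tv_t$, at the end of slot $t$. Its *belief* $\sigma_t$ is the conditional law of $s_t$, updated by
$$\sigma_{t+1}(s')\ \propto\ \sum_s\sigma_t(s)\,\mathbb P[o_t\mid s,v_t]\,P(s,s').$$

Let $\tau$ be any positive integer with
$$\frac1\tau\sum_{k=0}^{\tau-1}P^k(s,s')\ge\frac{\pi_{s'}}2\qquad\text{for all }s,s'. \tag{2}$$
It exists because these averages converge to $\pi_{s'}$. Throughout, $|\cdot|$ is the $\ell_1$ norm.

### B. Control Policies and Throughput Optimality

A **policy** chooses $(v_t,u_t)$ from its past actions, the acknowledgments, the queue history and private randomness. It **stabilizes** the network if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|q_t|<\infty. \tag{3}$$

A **strategy** chooses only $v_t$ and ignores the queues. For a vector $y\ge0$, give link $j$ the weight $w^j(y)=\max\{0,-y^\intercal r^j\}$ and put
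$$V_N(y,\sigma)=\max_{\text{strategies}}\mathbb E_\sigma\sum_{t<N}w(y)^\intercal o_t,\qquad U_N(y)=\max_\sigma V_N(y,\sigma).$$

Since $V_N$ is convex in $\sigma$, the value $U_N$ is attained at a known initial state. Conditioning on the first $N$ slots gives $U_{N+N'}\le U_N+U_{N'}$. Hence
$$g(y):=\lim_N U_N(y)/N=\inf_N U_N(y)/N$$
exists. Both $V_N/N$ and $g$ are $d$-Lipschitz in $y$.

Define the **margin** of an arrival rate and its $N$-slot approximation by
$$\varepsilon(\bar a)=\min_{y\ge0,\,|y|=1}\big[g(y)-y^\intercal\bar a\big],\qquad 
\varepsilon_N(\bar a)=\min_{y\ge0,\,|y|=1}\Big[\frac{V_N(y,\pi)}N-y^\intercal\bar a\Big].$$
Theorem 1 shows that the sign of the margin describes the capacity region. A policy is **throughput optimal** if it stabilizes every $\bar a$ with $\varepsilon(\bar a)>0$. As in [2], the boundary is excluded.

## III. Predictive Network Control (PNC) on Beliefs

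The linearized objective of [2] is $\mathbb E\sum_{t=1}^H2q_0^\intercal(q_t-q_0)$. It counts a transmission in slot $t$ exactly $H-t$ times. Accordingly, for real $H\ge0$ we define
$$F_H(q,\sigma)=\max_{\text{strategies}}\mathbb E_\sigma\sum_{t\ge0}(H-t)^+\,w(q)^\intercal o_t. \tag{4}$$

In each slot, PNC with horizon $H\ge1$ takes three steps.

i) It solves (4) at $(q_t,\sigma_t)$ and activates the first action of an optimal strategy.

ii) It loads the activated links of positive weight for as long as their origins have packets.

iii) It updates the belief.

This differs from the policy analyzed in [2] in two ways. The prediction ignores the positiveness constraints, and its future actions may depend on future acknowledgments. The second point is essential. For an open-loop prediction, (4) splits over the slots and the policy reduces to the case $H=1$, which is MW with estimated link qualities.

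In the following theorems, $\kappa$ is an absolute constant.

**Theorem 1.** *Consider the network of Section II.*

*i) If $\varepsilon(\bar a)<0$, then $\mathbb E|q_t|$ grows linearly under every policy. If $\varepsilon(\bar a)>0$, some policy stabilizes the network.*

*ii) For every $N\ge1$,*
$$0\le\varepsilon(\bar a)-\varepsilon_N(\bar a)\le d\sqrt{8n_s\tau/N}.$$

*iii) For $0<\eta\le d$, this difference is at most $\eta$ whenever $N\ge(2n_sd/\eta)^{\kappa n_s}$, regardless of $\tau$.*

**Theorem 2.** *In the network of Section II, let $\varepsilon=\varepsilon(\bar a)>0$. PNC stabilizes the network from every $(q_0,\sigma_0)$ under each of the following choices:*

*i) a fixed horizon $H\ge100\,d^2n_s\tau/\varepsilon^2$;*

*ii) a fixed horizon $H\ge(2n_sd/\varepsilon)^{\kappa n_s}$;*

*iii) the horizon $H=(1+|q_t|)^{2/3}$.*

*The third policy is therefore throughput optimal. Its mean backlog (3) is $O(\varepsilon^{-3})$, with a constant depending only on $d$, $n_s$, $\tau$ and the bound on $|a_t|$.*

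## IV. Proof of Theorems 1 and 2

### A. Preliminaries

A *sensing problem* has finite sets of states, actions and observations. In each slot, the observation and the next state are drawn from a law that depends on the current state and action. The reward $\rho_t\in[0,1]$ is a function of the action and the observation, so the controller sees it.

Strategies are defined on all histories, including those of probability zero. The quantities $V_N(\sigma)$, $U_N$, $g$ and $F_H(\sigma)$ are defined as above, with reward $\rho_t$. We write $P$ for the transition matrix under uniformly random actions, assume that it is irreducible, and take $\pi$ and $\tau$ as before.

The problem is *autonomous* if the law of the next state does not depend on the action. For $y\ne0$, our network gives an autonomous problem with
$$\rho_t=\frac{w(y)^\intercal o_t}{d|y|}. \tag{5}$$
In an autonomous problem, repeating an $N$-slot strategy gives
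$$V_{N'}(\pi)\ge\lfloor N'/N\rfloor V_N(\pi),\qquad\text{and hence}\qquad V_N(\pi)\le Ng. \tag{6}$$

Fix a length $N$ and a *level* $\gamma\in[0,1]$. Call slot $t$ *good* if
$$\rho_t+\dots+\rho_{t+k-1}\ge k\gamma\qquad\text{for }k=1,\dots,N.$$
Let $p_s(\gamma)$ be the largest probability that slot $0$ is good, over all strategies started in state $s$.

**Lemma 3.** *For every strategy, initial state and $T$,*
$$\mathbb E\sum_{t<T}(\rho_t-\gamma)\le N+\mathbb E\sum_{t<T}p_{s_t}(\gamma).$$

*Proof.* Cut time into blocks from left to right. If the current slot is good, it forms a block by itself and contributes at most $1$. Otherwise it starts a block of at most $N$ slots whose contribution is negative. Only the last block can extend beyond slot $T-1$, and its part up to that slot contributes at most $N$. So the sum is at most $N$ plus the number of good slots before $T$.

Given the history and $s_t$, the continuation is a strategy started in $s_t$. Thus slot $t$ is good with conditional probability at most $p_{s_t}(\gamma)$. ∎

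An *attempt* with level $\gamma$, target $s$ and waiting time $\ell$ works as follows. Play $\ell$ uniformly random actions. Then start, with an empty history, a strategy attaining $p_s(\gamma)$. The attempt *fails* and ends as soon as this strategy has run for some $k\le N$ slots and collected less than $k\gamma$. If that never happens, it *succeeds*. The test is possible because rewards are observed.

Attempts have three immediate properties.

- **(A1)** Given the past, the success probability is at least $p_s(\gamma)$ times the probability that the wait ends in $s$.
- **(A2)** Over any initial segment of an attempt, $\sum(\rho_t-\gamma)\ge-(\ell+1)$.
- **(A3)** A successful attempt lasts at least $N$ slots.

Property (A2) holds even when the guess is wrong and the attempt runs for a long time before failing.

**Lemma 4.** *Let $K=2\tau/\min_s\pi_s$, or $K=2n_s\tau$ if the problem is autonomous. For each $N$ there is one strategy such that, from every initial state,*
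$$\mathbb E\sum_{t<k}\rho_t\ge kg-2\sqrt{KN}\qquad\text{for all }k\le N.$$

*Proof.* Put $\delta=\sqrt{K/N}$. If $\delta\ge g$, the claim is trivial. Otherwise let $\gamma=g-\delta$.

Apply Lemma 3 to a strategy and initial state attaining $U_T\ge Tg$. This gives
$$\frac1T\sum_{t<T}\mathbb E\,p_{s_t}(\gamma)\ge\delta-\frac NT.$$
Letting $T\to\infty$ yields $\max_sp_s(\gamma)\ge\delta$. In the autonomous case, the average law of $s_t$ tends to $\pi$, so we even get $\sum_s\pi_sp_s(\gamma)\ge\delta$. In either case, some state $s$ satisfies
$$\tfrac12\pi_s\,p_s(\gamma)\ge\delta\tau/K.$$

Repeat attempts with this target until one succeeds, using independent waiting times uniform on $\{0,\dots,\tau-1\}$. By (2) and (A1), the expected number of attempts is at most $K/(\delta\tau)$. By (A3) they cover the first $N$ slots, and by (A2) each loses at most $\tau$ against the level. Therefore
$$\mathbb E\sum_{t<k}\rho_t\ge k\gamma-K/\delta\ge kg-N\delta-K/\delta=kg-2\sqrt{KN}.\qquad∎$$

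To remove $\tau$, we find a range of time scales over which the chain looks the same, and use levels that depend on the initial state.

**Lemma 5.** *There is an absolute constant $\kappa_0$ such that every autonomous problem satisfies $V_N(\pi)\ge N(g-5\delta)$ for $0<\delta\le1$ and all $N\ge(2n_s/\delta)^{\kappa_0n_s}$.*

*Proof.* Write $n=n_s$ and set
$$\theta=\frac\delta{8n},\qquad m=\Big\lceil\frac1{\delta\theta}\Big\rceil,\qquad\Lambda=\frac{24n^2m}{(\delta\theta)^2}.$$

*Step 1: a gap between time scales.* The matrix $G_z=(I+z(I-P))^{-1}$ is the transition matrix over a geometric number of slots with mean $z$. The matrix-forest theorem [16] states that
$$G_z=\frac{\sum_{k=0}^{n-1}z^kQ_k}{\sum_{k=0}^{n-1}z^k\alpha_k},$$
where each $Q_k$ is nonnegative, does not depend on $z$, and has all row sums equal to $\alpha_k$.

The largest index maximizing $z^k\alpha_k$ is nondecreasing in $z$. So for some $0\le j<n$ it takes the same value $k$ at $\Lambda^{3j}$ and at $\Lambda^{3j+3}$. Put $z=\Lambda^{3j+1}$ and $Z=\Lambda z$. At both of these points, the $i$-th term of the denominator is at most $\Lambda^{-|i-k|}$ times the $k$-th. Thus $G_z$ and $G_Z$ are entrywise within $2/(\Lambda-1)$ of $Q_k/\alpha_k$, and
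$$|G_z(x,s)-G_Z(x,s)|\le\theta\qquad\text{for all }x,s. \tag{7}$$
We first work with the length $N=\lceil2nmz/\delta\rceil$, for which
$$N/Z\le\delta\theta^2/(8n). \tag{8}$$

*Step 2: the current row of $G_Z$ rarely changes.* Start the chain from $\pi$ and let $h$ be a column of $G_Z$. The definition of $G_Z$ shows that each entry of $h-Ph$ has absolute value at most $1/Z$. By stationarity,
$$\mathbb E\big(h(s_1)-h(s_0)\big)^2=2\,\mathbb E\big[h(s_0)(h-Ph)(s_0)\big]\le2/Z.$$

For $t\le N$, the difference $h(s_t)-h(s_0)$ is therefore a drift of size at most $N/Z\le\theta/2$ plus a martingale of variance at most $2N/Z$. Let $\mathcal E$ be the event
$$|G_Z(s_t,s)-G_Z(s_0,s)|\le\theta\qquad\text{for all }s\text{ and all }t\le N.$$
Kolmogorov's inequality and a union bound give $\mathbb P[\mathcal E^c]\le8nN/(Z\theta^2)\le\delta$.

*Step 3: local levels.* Put $\beta=Z/(1+Z)$. Let $g_x$ be the supremum of $(1-\beta)\mathbb E\sum_t\beta^t\rho_t$ over strategies started in $x$. Every strategy satisfies
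$$(1-\beta)\,\mathbb E\sum_{i\ge0}\beta^i\rho_{t+i}\le\mathbb E\,g_{s_t}.$$
Summed over $t<T$, the left side is at least $\mathbb E\sum_{t<T}\rho_t-Z$. Apply this to a strategy attaining $U_T$, divide by $T$ and let $T\to\infty$. We obtain $g\le\sum_x\pi_xg_x$.

Let $\gamma_x=(g_x-\delta)^+$. Average Lemma 3 over a random $T$ with $\mathbb P[T>t]=\beta^t$ and multiply by $1-\beta$. This gives
$$g_x-\gamma_x\le N/Z+\sum_sG_Z(x,s)\,p_s(\gamma_x).$$
If $\gamma_x>0$, the sum is at least $\delta/2$ by (8). If $\gamma_x=0$, it equals $1$. Hence each $x$ has a target $x^*$ with
$$G_Z(x,x^*)\,p_{x^*}(\gamma_x)\ge4\theta. \tag{9}$$

*Step 4: the strategy.* Go through the states $x$ in order of decreasing $\gamma_x$. For each, make $m$ attempts with level $\gamma_x$, target $x^*$ and independent geometric waiting times of mean $z$. Stop after the first success. If all attempts fail, play arbitrarily.

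Let $\mathcal B$ be the event that all $m$ attempts belonging to $x=s_0$ have failed within the first $N$ slots. On $\mathcal B\cap\mathcal E$, each of them starts in a state whose row of $G_Z$ is entrywise within $\theta$ of row $s_0$. From such a state, the attempt succeeds with probability at least $2\theta$, by (7), (9) and (A1). Consequently,
$$\mathbb P[\mathcal B]\le\delta+(1-2\theta)^m\le2\delta.$$

Outside $\mathcal B$, the first $N$ slots are covered by attempts of level at least $\gamma_{s_0}$. There are at most $nm$ attempts, so (A2) gives
$$V_N(\pi)\ge N\sum_x\pi_x\gamma_x-nm(z+1)-2\delta N\ge N(g-4\delta).$$
By (6), $V_{N'}(\pi)\ge N'(g-5\delta)$ for all $N'\ge N/\delta$. Finally, $z\le\Lambda^{3n}$ gives $N/\delta\le(2n/\delta)^{\kappa_0n}$ for a suitable absolute constant $\kappa_0$. ∎

The last lemma passes from planning to receding-horizon control.

**Lemma 6.** *Consider an autonomous problem, a function $b$ from the states to $[0,1]$, and $K\ge1$. Suppose that for every $N$ some strategy satisfies, from every initial state,*
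$$\mathbb E\sum_{t<k}\big(\rho_t-b(s_t)\big)\ge-2\sqrt{KN}\qquad\text{for all }k\le N. \tag{10}$$
*Then, for every $\sigma$, every real $H\ge1$ and $m=\lceil H\rceil-1$,*
$$F_H(\sigma)-F_{H-1}(\sigma)\ge\sum_{t<m}\sigma P^tb-6\sqrt{KH}.$$

*Proof.* The case $H=1$ is trivial. Let $h=H-1>0$ and follow a strategy attaining $F_h(\sigma)$. Put
$$e_t=\mathbb E[\rho_t-b(s_t)],\qquad S_k=\sum_{t=k}^{m-1}(h-t)e_t.$$

Switching at slot $k$ to the strategy of (10) with $N=m-k$ cannot improve the objective, and it leaves the law of the chain unchanged. The weighted tail is a nonnegative combination of partial sums, with coefficients adding up to $h-k$. Hence
$$S_k\ge-2(h-k)\sqrt{K(m-k)}.$$
Summation by parts, together with $h-k+1\ge m-k$, gives
$$\sum_{t<m}e_t=\frac{S_0}h+\sum_{k=1}^{m-1}\frac{S_k}{(h-k)(h-k+1)}\ge-2\sqrt{Km}-\sum_{j=1}^{m-1}2\sqrt{K/j}\ge-6\sqrt{KH}.$$

Now use the same strategy for horizon $H$. The weights of its first $m$ slots rise by one, so $F_H(\sigma)\ge F_h(\sigma)+\sum_{t<m}\mathbb E\rho_t$. Since $\mathbb E\,b(s_t)=\sigma P^tb$, the claim follows. ∎

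### B. Main Proof

*Proof of Theorem 1.* For $y\ge0$, equation (1) implies
$$y^\intercal q_T\ge\sum_{t<T}\big(y^\intercal a_t-w(y)^\intercal o_t\big).$$
The arrivals are independent of the links, so the activations of any policy form a randomized strategy. Thus $\mathbb E\,y^\intercal q_T\ge Ty^\intercal\bar a-U_T(y)$. If $\varepsilon(\bar a)<0$, this grows linearly for a minimizing $y$. The other half of i) follows from Theorem 2.

Part ii) follows from (6) and Lemma 4, rescaled by (5). Part iii) is Lemma 5 with $\delta=\eta/(5d)$. ∎

*Proof of Theorem 2.* Define
$$\Psi_H=\frac{F_{H-1}}H,\qquad\Gamma_H=\frac{F_H-F_{H-1}}H.$$
Let $(q',\sigma')$ be the successor of $(q,\sigma)$ under PNC, and let $o$ be the acknowledgment. Since the first action is optimal in (4), dynamic programming gives
$$\mathbb E\,w(q)^\intercal o+\mathbb E\,\Psi_H(q,\sigma')-\Psi_H(q,\sigma)=\Gamma_H(q,\sigma). \tag{11}$$

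Write $H(q)$ for the horizon used at $q$. Our Lyapunov function is
$$f(q,\sigma)=q^\intercal q-2\Psi_{H(q)}(q,\sigma).$$
The slot weights in $\Psi_H$ are $(1-(t+1)/H)^+$. They sum to at most $H/2$, and their derivatives in $H$ sum to at most $1$. Therefore $0\le\Psi_H\le dH|q|/2$, and $\Psi_H$ is $(dH/2)$-Lipschitz in $q$ and $d|q|$-Lipschitz in $H$. In particular, $f$ is bounded below in all three cases.

The increment $|q'-q|$ is bounded. In case iii) this gives $|q|\,|H(q')-H(q)|=O(H(q))$. So in every case, replacing $\Psi_{H(q')}(q',\sigma')$ by $\Psi_{H(q)}(q,\sigma')$ causes an error of $O(H(q))$.

An activated link of positive weight stays unloaded only if its origin holds fewer than $d$ packets. Its weight is then below $d$. Hence $q^\intercal RMu\le-w(q)^\intercal o+d^2$. Expanding $q'^\intercal q'$ and using (11), we obtain, with $H=H(q)$,
$$\mathbb E f(q',\sigma')-f(q,\sigma)\le K_1H+2q^\intercal\bar a-2\Gamma_H(q,\sigma). \tag{12}$$
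Here $K_1$ depends only on $d$ and the bound on $|a_t|$. By homogeneity of $g$, the definition of the margin gives
$$g(q)\ge q^\intercal\bar a+\varepsilon|q|. \tag{13}$$

*Cases i) and iii).* By Lemma 4, Lemma 6 applies to the normalized problem (5) with $K=2n_s\tau$ and with $b$ constantly equal to its long-run value. Using $m\ge H-1$ and rescaling, we get
$$\Gamma_H(q,\sigma)\ge g(q)-7d|q|\sqrt{2n_s\tau/H}.$$
Then (12) and (13) yield
$$\mathbb Ef(q',\sigma')-f(q,\sigma)\le K_1H-2\Big(\varepsilon-7d\sqrt{2n_s\tau/H}\Big)|q|. \tag{14}$$
In case i) the bracket is positive because $7\sqrt2<10$. Summing over time proves (3), since $f$ is bounded below.

In case iii), put $A=K_1+14d\sqrt{2n_s\tau}$. The right side of (14) is at most
$$A(1+|q|)^{2/3}-2\varepsilon|q|\le\varepsilon+A^3/\varepsilon^2-\varepsilon|q|.$$
So the mean backlog is at most $1+A^3/\varepsilon^3$. This is $O(\varepsilon^{-3})$ because $\varepsilon\le d$.

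*Case ii).* Let $\delta=\varepsilon/(14d)$ and $L=\lceil(2n_s/\delta)^{\kappa_0n_s}\rceil$. For large enough $\kappa$, we have $H\ge49L/\delta^2$.

Fix $q_0\ne0$ and normalize by (5) with $y=q_0$. Take a strategy attaining $V_L(\pi)$, and let $L\,b(s)$ be its expected reward from state $s$. By Lemma 5,
$$d|q_0|\,\pi b\ge g(q_0)-5\delta d|q_0|.$$

Now wait for a uniform number of slots in $\{0,\dots,L-1\}$ and then repeat this strategy forever. Each slot starts a repetition with probability $1/L$. Counting only completed repetitions, the left side of (10) is at least $-\min(k,L)\ge-\sqrt{LN}$. Thus Lemma 6 applies with $K=L$, and
$$\Gamma_H(q_0,\sigma)\ge d|q_0|\Big(\frac1H\sum_{t<m}\sigma P^tb-6\sqrt{L/H}\Big).$$
The right side is affine and $d|q_0|$-Lipschitz in $\sigma$. At $\sigma=\pi$ it is at least $g(q_0)-6\delta d|q_0|$.

Choose $T$ such that $|\frac1T\sum_{t<T}\sigma P^t-\pi|\le\delta$ for every $\sigma$. Since $\mathbb E\sigma_t=\sigma_0P^t$,
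$$\frac1T\sum_{t<T}\mathbb E\,\Gamma_H(q_0,\sigma_t)\ge g(q_0)-\frac\varepsilon2|q_0|.$$
This is also true for $q_0=0$.

Sum (12) over $T$ slots. Replacing $q_t$ by $q_0$ costs only a constant, because the increments are bounded and $\Gamma_H$ is Lipschitz in $q$, uniformly in $\sigma$. With (13),
$$\mathbb Ef(q_T,\sigma_T)-f(q_0,\sigma_0)\le K_2-T\varepsilon|q_0|,$$
where $K_2$ does not depend on $(q_0,\sigma_0)$. Summing over consecutive blocks of $T$ slots, and using bounded increments within each block, proves (3). ∎

## V. Exemplary Applications

### A. A Network That Needs a Long Horizon

**Theorem 7.** *For every odd $k\ge17$ and $0<\varepsilon\le1/8$, there is a single-queue network with $n_s=2k$, $d=2$, $\tau=O(\log n_s)$ and margin $\varepsilon$ with the following property. Started from $\sigma_0=\pi$ and $q_0\ge1$, PNC is unstable for every integer horizon*
$$1\le H\le n_s/(1440\,\varepsilon^2).$$
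*For $N$ in the same range, $\varepsilon(\bar a)-\varepsilon_N(\bar a)=2\varepsilon$.*

On this family, Theorems 1 ii) and 2 i) are therefore tight up to a factor $O(\log n_s)$ in the horizon. The range includes MW.

*Proof.* The hidden state is $(x_t,b_t)\in\mathbb Z_k\times\{0,1\}$. The $b_t$ are independent fair bits, and $x_{t+1}=2x_t+b_t \bmod k$. The stationary law is uniform. After $j\ge j_0=\lceil\log_2k\rceil+3$ steps, $x_j$ is a fixed residue plus a uniform integer from a range of length at least $4k$. Hence $P^j(s,s')\ge\frac34\pi_{s'}$, and $\tau=3j_0$ satisfies (2).

All links drain the queue. There are three kinds.

- A *pilot* link may always be activated. It succeeds exactly when $b_t=1$.
- A *safe* link succeeds with probability $1/2$.
- There are $k$ *risky* links. Link $x_t$ succeeds with probability $1/2+2\varepsilon$, and the others with probability $1/2-2\varepsilon$.

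At most one link besides the pilot may be active. The arrivals take values in $\{1,2\}$ and have mean $1+\varepsilon$. A controller that knows $x_0$ can track $x_t$ through the pilot. So $g(1)=1+2\varepsilon$, and the margin is $\varepsilon$.

We adapt the change-of-measure argument for bandits [17]. Fix a strategy started from $\pi$, and an integer $m\le k/(720\varepsilon^2)$. Let *track $i$* be the path that $x_t$ would follow from $x_0=i$ under the realized bits. Since $k$ is odd, the tracks partition the risky links in each slot. Let $Z_i$ count the activations on track $i$ in the first $m$ slots, and let $Z=\sum_iZ_i$.

Let $\mathbb P_i$ be the law of the bits, actions and acknowledgments in these slots, given $x_0=i$. Let $\mathbb P_*$ be their law when every risky link has success probability $1/2-2\varepsilon$. The chain rule for relative entropy gives
$$h_i^2:=\sum\big(\sqrt{\mathbb P_i}-\sqrt{\mathbb P_*}\big)^2\le D(\mathbb P_*\|\mathbb P_i)=4\varepsilon\ln\frac{1+4\varepsilon}{1-4\varepsilon}\;\mathbb E_*Z_i\le36\varepsilon^2\,\mathbb E_*Z_i .$$

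For $0\le X\le m$, the triangle inequality in $\ell_2$ gives $|\sqrt{\mathbb E_iX}-\sqrt{\mathbb E_*X}|\le\sqrt m\,h_i$. Therefore
$$\mathbb E_iZ_i\le2\mathbb E_*Z_i+2mh_i^2,\qquad\mathbb E_iZ\ge\tfrac12\mathbb E_*Z-mh_i^2.$$
The expected number of successes in $m$ slots is thus at most
$$m+\frac{2\varepsilon}k\sum_i\mathbb E_i[2Z_i-Z]\le m+2\varepsilon\Big(\frac{4+180m\varepsilon^2}k-\frac12\Big)\mathbb E_*Z.$$

The bracket is negative, while the pilot and the safe link together achieve exactly $m$. So $V_m(1,\pi)=m$, which proves the last claim.

The objective (4) is $q$ times the sum of these $m$-slot totals over $m=1,\dots,H$. At belief $\pi$ and $q\ge1$, it is therefore strictly suboptimal to start with a risky link. As long as no risky link is used, the belief remains $\pi$. The arrivals keep $q_t\ge1$. Hence PNC serves at rate at most $1$, and $\mathbb Eq_t\ge\varepsilon t$. ∎

### B. Networks That Encode Hard Problems

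**Theorem 8.** *Let the network and $\bar a$ be given by rational data.*

*i) Suppose that a valid $\tau$ and an integer $1/\eta$ are given in unary. Then $\varepsilon(\bar a)$ can be computed within $\eta$ in polynomial space. This task is PSPACE-hard even for one queue and six links.*

*ii) It is undecidable whether $\varepsilon(\bar a)>0$, even for one queue and two links.*

*Proof of i).* By Theorem 1 ii), a polynomial $N$ gives an error of at most $\eta/2$. We can evaluate $V_N(y,\pi)$ by depth-first dynamic programming over actions and acknowledgments. With unnormalized beliefs, all numbers have a common denominator of polynomial length. By the Lipschitz bound, it suffices to enumerate a grid of vectors $y$ with polynomially many bits. This takes polynomial space.

For hardness, take a formula with $n$ variables and $m$ clauses of at most three distinct literals. The variables are set in order, alternately by a player and by a public fair coin. Let $\mathrm{val}$ be the largest expected fraction of satisfied clauses. Condon et al. [18] show that computing $\mathrm{val}$ within some absolute constant $\eta_0>0$ is PSPACE-hard.

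We hide a random clause, as in [19]. Since our controller cannot influence the chain, satisfying the clause will instead reveal a key. There are six mutually exclusive links $(i,x)$, with $i\in\{1,2,3\}$ and $x\in\{0,1\}$, all draining the queue. The chain runs in independent rounds of $L=n+m+1$ slots. At the start of a round, it draws a uniform clause and three fair key bits, one for each literal position.

- In the slot of a player variable, activating $(i,x)$ assigns the value $x$. If this makes a literal of the hidden clause true, the outcome is that literal's key. Otherwise it is a fresh fair bit.
- In the slot of a coin variable, all links display the coin. The chain records whether a coin has satisfied the clause.
- In the next $m$ slots, all links work exactly once, in the slot whose number identifies the clause.
- In the last slot, all links work if a coin has satisfied the clause. Otherwise $(i,x)$ works exactly when key $i$ equals $x$.

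On its reachable states, this chain is irreducible and has polynomial size. A fresh round begins within $L$ slots, and from then on the average law over $L$ consecutive slots is $\pi$. So $\tau=2L$ satisfies (2). In computing $g$, we may assume that the phase of the round is known and that some link is always active.

Given the clause, the first $n$ outcomes are independent fair bits. The assignment is therefore independent of the clause and comes from a randomized strategy in the formula game. If it satisfies the clause, the controller can succeed in the last slot with certainty. Otherwise it has seen no key and succeeds with probability $1/2$. Thus
$$g(1)=\frac{n+3+\mathrm{val}}{2L}.$$
For $\bar a=0$, an accuracy of $\eta\le\eta_0/(2L)$ determines $\mathrm{val}$ within $\eta_0$.

*Proof of ii).* Given a rational probabilistic automaton over two letters and a rational threshold $\lambda\in[0,1]$, it is undecidable whether some word $u$ has acceptance probability $\mathrm{acc}(u)>\lambda$ [20].

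Use two mutually exclusive links and frames of two slots. In the first slot, both links display a fair bit.

- If the bit is $0$, both links display a fair letter in the second slot, and the hidden automaton reads it.
- If the bit is $1$, then in the second slot link 1 succeeds with probability $\lambda$, and link 2 succeeds exactly when the automaton is in an accepting state. The automaton then restarts.

On its reachable states the chain is irreducible. At each test, the controller knows the word read since the last restart and has no other information about the automaton's state. Hence
$$g(1)=\tfrac38+\tfrac14\,\mathbb E\max\{\lambda,\mathrm{acc}(u)\},$$
where every word $u$ has positive probability. The rate $\bar a=3/8+\lambda/4$ has positive margin exactly when some word exceeds the threshold. ∎

### C. Hidden States That React to the Control

Lemma 4 does not need an autonomous chain. Call a finite POMDP *communicating* if every state can be reached from every other with positive probability under some sequence of actions. Equivalently, its chain under uniformly random actions is irreducible. Let $\pi$ and $\tau$ belong to that chain.

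**Theorem 9.** *Consider a finite communicating POMDP whose reward lies in $[0,1]$ and is a function of the action and the observation. Its long-run value $\sup_{\text{strategies}}\liminf_T\frac1T\mathbb E\sum_{t<T}\rho_t$ equals $g$ for every initial law, and*
$$0\le g-\frac1N\min_\sigma V_N(\sigma)\le\sqrt{\frac{8\tau}{N\min_s\pi_s}}.$$
*For rational data, the value can be computed to any prescribed accuracy.*

*Proof.* Replanning from the current belief every $N$ slots earns at least $\min_\sigma V_N(\sigma)$ per block in expectation. No strategy earns more than $U_T$ in $T$ slots. So for every initial law, the value lies between $\min_\sigma V_N(\sigma)/N$ and $g$. Lemma 4 bounds the gap as stated, and letting $N\to\infty$ identifies the value.

A valid $\tau$ can be found by testing (2). Finally, $V_N$ is a maximum of finitely many rational linear functions of $\sigma$, so its minimum is given by a linear program. ∎

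## VI. Conclusion

In the network of Section II, acknowledgments suffice to make the capacity region approximable for every finite irreducible hidden topology process. They allow a controller to abandon a wrong guess before it has fallen far below its target, whether or not the hidden state can be identified. Prediction can then strictly enlarge the set of stable loads over MW, and PNC with the backlog-dependent horizon is throughput optimal.

We do not claim that the policy can be evaluated in polynomial time, and our lower bound does not address the dependence on $\tau$. It remains open whether a horizon polynomial in $n_s$, $d$ and $1/\varepsilon$ suffices for all mixing times. Networks without probes and networks with synchronized queues are not covered.
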